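# Beyond the Sketch Size: Nearly Optimal Regret for Online Factorization Machine with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online Factorization Machine (FM) fits a $d\times d$ interaction matrix to a stream of $T$ samples. The Sketched Follow-The-Regularized-Leader (SFTRL) algorithm of Luo et al. stores $O(md)$ numbers, and its guarantee applies to data near a subspace of dimension $k<m$. We determine how far this can be improved. We consider features in the unit ball, 1-Lipschitz convex losses and comparators in the Frobenius unit ball. The learner has $md$ bits of state, where $1\le m\le d$, and either it is deterministic or the adversary sees its state.

Suppose the data matrix is within squared distance $\tau\le T$ of rank $k\le\min(d,T)$. Up to polylogarithmic factors in regret and memory, the minimax regret is $\sqrt T+\tau/\sqrt m$ for $k<m$, and $\sqrt{T(k+\tau)/m}$ for $m\le k<\sqrt{md}$. For larger $k$, a term $T\sqrt{k/(md)}$ is added. Thus the critical rank for sublinear regret is about $\sqrt{md}$, far beyond the dimension of a subspace that the learner can store. For an arbitrary spectral profile, we determine the regret up to the same factors and an additive $\sqrt{Td/m}$. On power-law spectra and long streams, it is polynomially smaller in $d/m$ than the regret of SFTRL.

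**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Sketching and sampling.

**KEYWORDS:** Factorization Machine; Convex Online Learning; Sketching; Memory Lower Bounds

## 1 INTRODUCTION

Factorization Machine (FM) [20] adds pairwise feature interactions to a linear model, and is a standard tool in recommendation and advertising. Its loss is convex in the interaction matrix, so online convex optimization gives $O(\sqrt T)$ regret. However, storing the matrix takes $d^2$ numbers, which is too many for high-dimensional features.

Luo et al. [15] reduced the storage to $O(md)$ numbers. Their algorithm, SFTRL, compresses the positive and negative gradients by Frequent Directions [11] with sketch size $m$. The price is an extra regret term proportional to the spectral tail beyond rank $k$, for any $k<m$. This restriction looks necessary, because a $k$-dimensional subspace takes about $kd$ numbers to describe. Frequent Directions is also known to be space-optimal for covariance approximation [11]. But a learner only has to predict, and need not recover either the covariance or the subspace.

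In this paper we prove nearly matching lower and upper bounds for the prediction problem. We assume features in the unit ball, 1-Lipschitz convex losses, comparators in the Frobenius unit ball, and an adversary who sees the learner's state. The last assumption is automatic for deterministic algorithms such as SFTRL. Table 1 shows the result.

**Table 1: Minimax regret $F_m(k,\tau)$ with $md$ bits, for data within squared distance $\tau\le T$ of rank $k\le\min(d,T)$. Polylogarithmic factors in regret and memory are omitted.**

| Rank | $F_m(k,\tau)$ |
|---|---|
| $k<m$ | $\sqrt T+\tau/\sqrt m$ |
| $m\le k<\sqrt{md}$ | $\sqrt{T(k+\tau)/m}$ |
| $k\ge\sqrt{md}$ | $\sqrt{T(k+\tau)/m}+T\sqrt{k/(md)}$ |

The first row shows that a term linear in the tail is unavoidable in the range covered by SFTRL. The second shows that this range can be greatly extended: nearly linear memory gives $\tilde O(\sqrt{Tk})$ regret on all data of rank $k<\sqrt d$. The third shows where the extension stops. The terms involving $\tau$ or linear in $T$ all come from one formula for general spectra. It is a weighted geometric mean of two spectral tails whose indices multiply to the memory size.

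A single algorithm, the *Refreshed Sketch Learner* (RSL), attains all the upper bounds without knowing the spectrum. It uses a new public linear sketch on each dyadic time interval. An adversary can defeat any one of these sketches, but a $k$-dimensional subspace can defeat at most $k/m$ of them. RSL runs in polynomial time, though it is much slower than SFTRL.

Section 2 fixes the model, and Section 3 constructs RSL. Section 4 proves the upper and lower bounds. Section 5 gives examples that separate RSL from SFTRL. Section 6 discusses related work, and Section 7 concludes.

## 2 PRELIMINARIES

This section gives the notation, the prediction problem and the memory model.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms. Throughout, $1\le m\le d$ are integers and $L=\lceil\log_2(4dT)\rceil\ge2$. The notation $\tilde O$ hides powers of $L$.

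Let $A\in\mathbb R^{T\times d}$ have rows $a_1^\top,\dots,a_T^\top$, and let $A_{[j]}$ be its best approximation of rank at most $j$. Its *tails* are
$$\Delta_j(A)=\|A-A_{[j]}\|_F^2=\min_{\dim E\le j}\sum_{t=1}^T\operatorname{dist}(a_t,E)^2 .$$
A *profile* $\Delta$ is a sequence $T\ge\Delta_0\ge\dots\ge\Delta_{d-1}\ge0$. A stream *obeys* $\Delta$ if $\Delta_j(A)\le\Delta_j$ for all $j<d$. For $0\le k\le d$, the profile $\Delta^{(k)}(A)$ has entries $\Delta_{\min(j,k)}(A)$.

A pair of positive integers $(\ell,n)$ is *admissible* if $\ell\le n\le d$ and $\ell n\ge md$. The pair $(m,d)$ is admissible, and every admissible pair has $\ell\ge m$ and $n\ge\sqrt{md}$. Our central quantity is
$$\Gamma_m(\Delta)=\max_{(\ell,n)\text{ admissible}}\sqrt{\frac{\Delta_{\ell-1}\,\Delta_{n-1}}{\ell}}. \tag{1}$$

We use the standard volume bound for nets. For $\epsilon\le1$, any subset of the unit ball of a $D$-dimensional normed space contains an $\epsilon$-net of itself with at most $(3/\epsilon)^D$ points.

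### 2.2 Factorization Machine

We write the FM prediction as $a^\top\Theta a$, with $\Theta$ symmetric and $\|a\|\le1$. Bias and linear terms are obtained by passing to the features $[a^\top,1]^\top/\sqrt2$, which raises $d$ and $k$ by one. Our lower bounds allow arbitrary predictions, so they also cover learners that use these terms.

The loss $\phi_t:\mathbb R\to\mathbb R$ at round $t$ is convex and 1-Lipschitz. The lower bounds use only the hinge loss $\phi_t(z)=\max(1-b_tz,0)$ with $b_t\in\{-1,1\}$.

### 2.3 Online Convex Optimization with Bounded Memory

An *$S$-bit learner*, $S\ge1$, is in one of at most $2^S$ states between rounds. At round $t$ it receives $a_t$, predicts $z_t\in\mathbb R$, receives $\phi_t$ and changes its state. Its rules may depend on $t$, use fresh random bits and perform unlimited computation.

The adversary is *white-box* [1]: it sees the current state before choosing $(a_t,\phi_t)$. Against a deterministic learner, our adversaries produce a fixed stream. The regret is
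$$\operatorname{Regret}_T(\Theta_*)=\sum_{t=1}^T\phi_t(z_t)-\sum_{t=1}^T\phi_t(a_t^\top\Theta_*a_t),\qquad\|\Theta_*\|_F\le1 .$$

Let $q_t\in[-1,1]$ be a subgradient of $\phi_t$ at $z_t$. For a set $I$ of rounds, put $G_I=\sum_{t\in I}q_ta_ta_t^\top$, and let $G=G_{\{1,\dots,T\}}$. Convexity gives
$$\operatorname{Regret}_T(\Theta_*)\le\sum_{t=1}^Tq_tz_t+\|G\|_F . \tag{2}$$

For comparison, Theorem 4 of [15] bounds the regret of SFTRL, for $k<m$, by the usual Follow-The-Regularized-Leader bound plus
$$\frac{\max_t\|\Theta_t-\Theta_*\|_*}{m-k}\big(\Delta_k(M^+)+\Delta_k(M^-)\big). \tag{3}$$
Here $\Theta_t$ are its iterates, and $M^+$ and $M^-$ collect the rows $\sqrt{|q_t|}\,a_t^\top$ according to the sign of $q_t$. The sum of the two tails is at most $\Delta_k(A)$.

## 3 METHODOLOGY

By (2), the learner needs to control $\|G\|_F$. We first build a family of sketches that bounds this norm for all streams at once. Then we turn the family into a learner.

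### 3.1 Refreshed Sketches

Let $p=14mdL^3$ and $s=C_0p$, where $C_0$ is a sufficiently large absolute integer constant. A *random sketch* is a linear map $\mathcal M:\mathbb R^{d\times d}\to\mathbb R^s$ whose $sd^2$ coefficients are $2p$-wise independent and uniform in $\{\pm1/\sqrt s\}$. It always satisfies $\|\mathcal MX\|\le d\|X\|_F$.

Fix an orthonormal basis $U=(u_1,\dots,u_d)$. For $0\le i\le\lfloor\log_2d\rfloor$, let $P_i$ project onto the span of the basis vectors with index in $[2^i,2^{i+1})$. There are at most $\min(L,d)$ such projectors. Define
$$r_{ij}=\Big\lceil\frac{md}{2^{\max(i,j)}}\Big\rceil,\qquad\mathcal X_U=\{X:\operatorname{rank}(P_iXP_j)\le r_{ij}\text{ for all }i,j\}.$$
Call the block $(i,j)$ *large* if $2^{i+j}>md$. A large block has $r_{ij}\le2^{\min(i,j)}$. Any other block has $r_{ij}\ge2^{\min(i,j)}$, so its rank constraint is vacuous.

We say that $\mathcal M$ is *good for $U$* if
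$$\tfrac12\|X\|_F\le\|\mathcal MX\|\le2\|X\|_F\quad\text{for all }X\in\mathcal X_U,$$
and *bad for $U$* otherwise. The next two lemmas apply the restricted isometry arguments of [4, 19] block by block, with limited independence as in [5].

**Lemma 1.** *For a fixed $U$, a random sketch is bad with probability at most $e^{-2mdL^3}$.*

*Proof.* Fix $X$ with $\|X\|_F=1$ and let $\xi=\|\mathcal MX\|^2-1$. With fully independent coefficients, $\xi$ is an average of $s$ independent centered variables of bounded subexponential norm. Bernstein's inequality [23, Section 2.8] then gives $\Pr(|\xi|\ge y)\le2e^{-cs\min(y,y^2)}$. Integrating, and taking $C_0$ large, we get
$$(\mathbb E\,\xi^p)^{1/p}\le C\big(\sqrt{p/s}+p/s\big)\le\frac1{2e}.$$
Since $\xi^p$ is a polynomial of degree $2p$ in the coefficients, the same bound holds under $2p$-wise independence. As $p$ is even, Markov's inequality gives $\Pr(|\xi|>1/2)\le e^{-p}$.

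Next we cover the matrices of unit Frobenius norm in $\mathcal X_U$. In the basis $U$, the block $(i,j)$ of such a matrix is $YZ^\top$, where $Y$ and $Z$ have $r_{ij}$ columns and spectral norm at most one. Each factor has at most $2^{\max(i,j)}r_{ij}\le2md$ entries.

Round every factor to a spectral-norm $\epsilon$-net with $\epsilon=1/(20d^3)$, and group together the matrices whose rounded factors all agree. There are at most
$$(60d^3)^{4mdL^2}\le e^{12mdL^3}$$
groups. Two matrices in one group differ by at most $4\epsilon$ in spectral norm in each block, and hence by at most $4\epsilon d^2=1/(5d)$ in Frobenius norm overall.

Choose one matrix from each group. With probability at least $1-e^{-2mdL^3}$, every chosen $X$ has $\|\mathcal MX\|^2\in[1/2,3/2]$. Every unit matrix of $\mathcal X_U$ then has an image of norm between $\sqrt{1/2}-1/5>1/2$ and $\sqrt{3/2}+1/5<2$. □

The part of a matrix that a good sketch may miss is measured by the seminorm
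$$|H|_U=\sum_{(i,j)\text{ large}}\frac{\|P_iHP_j\|_*}{\sqrt{r_{ij}}}.$$

**Lemma 2.** *If $\mathcal M$ is good for $U$, then $\|H\|_F\le2\|\mathcal MH\|+5|H|_U$ for every $H\in\mathbb R^{d\times d}$.*

*Proof.* Split the singular value decomposition of each large block of $H$ into consecutive groups of $r_{ij}$ terms, in decreasing order. Each group after the first has Frobenius norm at most $r_{ij}^{-1/2}$ times the nuclear norm of the preceding group.

Let $X_0$ be the sum of the first groups and of all blocks that are not large. Let $X_1,X_2,\dots$ be the remaining groups. All these matrices lie in $\mathcal X_U$, they sum to $H$, and $\sum_{i\ge1}\|X_i\|_F\le|H|_U$. Therefore
$$\|H\|_F\le2\|\mathcal MX_0\|+|H|_U\le2\|\mathcal MH\|+2\sum_{i\ge1}\|\mathcal MX_i\|+|H|_U\le2\|\mathcal MH\|+5|H|_U.\qquad\square$$

Now split $\{1,\dots,T\}$ recursively into nearly equal halves, down to singletons. This gives a binary tree $\mathcal I$ of $2T-1$ intervals, and each round lies in at most $L$ of them. Give each $I\in\mathcal I$ an independent random sketch $\mathcal M_I$.

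**Theorem 1.** *With probability at least $1-1/(2T)$, the sketches have both of the following properties.*

*(a) $\|\mathcal M_I(aa^\top)\|\le2$ for all $I\in\mathcal I$ and $\|a\|\le1$.*

*(b) For all $a_1,\dots,a_T$ in the unit ball, all $q_1,\dots,q_T\in[-1,1]$ and all $0\le k\le d$, there is a partition $\mathcal P\subseteq\mathcal I$ of the rounds with $|\mathcal P|\le1+k/m$ and*
$$\|G\|_F\le\sum_{I\in\mathcal P}\big(2\|\mathcal M_IG_I\|+1\big)+5L^2\big(\Gamma_m(\Delta^{(k)}(A))+3\big).$$

*Proof.* For $k\ge1$, take a spectral-norm $(1/T)$-net of the $d\times k$ matrices with orthonormal columns. Extend each member to an orthonormal basis, and call the resulting family $\mathcal N_k$. Let $\mathcal N_0$ contain only the standard basis. Then $|\mathcal N_k|\le(3T)^{kd}\le e^{Lkd}$.

Put $\mu=\lfloor k/m\rfloor+1$, so that $k<\mu m$. By Lemma 1 and independence, the probability that some $U\in\mathcal N_k$ has at least $\mu$ bad sketches is at most
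$$e^{Lkd}(2T)^\mu e^{-2\mu mdL^3}\le e^{-\mu md(2L^3-2L)}\le e^{-6L}.$$
A union bound over $k$ shows that, with probability at least $1-1/(2T)$,
$$\text{for all $k$ and all $U\in\mathcal N_k$, at most $k/m$ sketches are bad for $U$.} \tag{4}$$
Assume (4). The case $k=0$ says that every sketch is good for the standard basis. Rank-one matrices lie in every $\mathcal X_U$, so (a) follows.

For (b), let $V_j$ consist of the first $j$ vectors of a full right singular basis of $A$. Choose $U\in\mathcal N_k$ such that $\|U_k-V_k\|_2\le1/T$, where $U_j=[u_1,\dots,u_j]$. Define the profile $\tilde\Delta_j=\sum_t\|a_t-U_jU_j^\top a_t\|^2$. For $j\le k$,
$$\|a_t-U_jU_j^\top a_t\|\le\|a_t-U_jV_j^\top a_t\|\le\|a_t-V_jV_j^\top a_t\|+1/T.$$
Since $\tilde\Delta_j$ is nonincreasing, $\sqrt{\tilde\Delta_j}\le\sqrt{\Delta_{\min(j,k)}(A)}+1/\sqrt T$ for all $j$. All tails are at most $T$, so
$$\Gamma_m(\tilde\Delta)\le\Gamma_m(\Delta^{(k)}(A))+3. \tag{5}$$

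Consider a large block with $i\le j$; the case $i>j$ is symmetric. The pair $(r_{ij},2^j)$ is admissible and $r_{ij}\le2^i$. By the Cauchy–Schwarz inequality,
$$\sum_t\|P_ia_t\|\,\|P_ja_t\|\le\sqrt{\tilde\Delta_{2^i-1}\tilde\Delta_{2^j-1}}\le\sqrt{\tilde\Delta_{r_{ij}-1}\tilde\Delta_{2^j-1}}\le\sqrt{r_{ij}}\;\Gamma_m(\tilde\Delta).$$
Summing over the large blocks gives
$$\sum_t|a_ta_t^\top|_U\le L^2\,\Gamma_m(\tilde\Delta). \tag{6}$$

Finally, start from the root of $\mathcal I$, and keep splitting any current non-singleton interval whose sketch is bad for $U$. By (4), the process ends with a partition $\mathcal P$ of size at most $1+k/m$. Each part is either a singleton, with $\|G_I\|_F\le1$, or has a good sketch. In both cases, using Lemma 2,
$$\|G_I\|_F\le2\|\mathcal M_IG_I\|+1+5\sum_{t\in I}|a_ta_t^\top|_U.$$
Summing over $\mathcal P$ and applying (5) and (6) proves (b). □

The event in Theorem 1 depends only on the sketches. Its conclusions therefore hold even for a stream chosen with knowledge of every sketch.

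### 3.2 Factorization Machine by RSL

The learner does not know the partition $\mathcal P$. It runs a predictor on every interval and adds their predictions, following Cutkosky [6]. Each predictor uses an exponential potential, as in unconstrained online learning [16], so an interval outside $\mathcal P$ costs at most $1/T$. Algorithm 1 gives the details, with
$$\eta_I=\frac1{2\sqrt{|I|}},\qquad\psi_I(h)=\sqrt{1+\eta_I^2\|h\|^2}.$$

---
**Algorithm 1** Refreshed Sketch Learner (RSL)

**Input:** $d$, $T$ and $m$. **For** $t=1,\dots,T$:

1. For each $I\in\mathcal I$ starting at $t$, draw $\mathcal M_I$ and set $h^I=0\in\mathbb R^s$.
2. For each $I\ni t$, let $j=t-\min I$ and set
$$W^I=\tfrac1T\exp\big(\psi_I(h^I)-1-\tfrac32j\eta_I^2\big),\qquad\theta_t^I=-\frac{W^I\eta_I^2}{\psi_I(h^I)}\,h^I.$$
3. Receive $a_t$. Put $x_t^I=\frac12\mathcal M_I(a_ta_t^\top)$ and predict $z_t=\sum_{I\ni t}\langle\theta_t^I,x_t^I\rangle$.
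4. Receive $\phi_t$ and take a subgradient $q_t$ at $z_t$.
5. For each $I\ni t$, replace $h^I$ by $h^I+q_tx_t^I$, rounding each coordinate toward zero to a multiple of $1/(Ts)$.
6. Discard $\mathcal M_I$ and $h^I$ for each $I$ ending at $t$.

---

Like SFTRL, this algorithm represents an FM implicitly. We have $z_t=a_t^\top\Theta_ta_t$, where $\Theta_t$ is the symmetric part of $\frac12\sum_{I\ni t}\mathcal M_I^*\theta_t^I$ and is fixed before $a_t$ arrives.

A sketch is stored as a seed, namely a random polynomial of degree less than $2p$ over the smallest binary field with at least $sd^2$ elements. One bit of each evaluation gives one coefficient. The seed takes $O(pL)$ bits. Each $h^I$ has norm at most $dT$ and takes $O(sL)$ bits. At most $L$ intervals are active, so the whole state, including the seeds, has $O(mdL^5)$ bits. A round takes $\operatorname{poly}(d,L)$ operations in exact real arithmetic.

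Fixing seeds that satisfy Theorem 1 gives a deterministic learner. That version is non-uniform, since its rules contain a read-only table of seeds depending on $(d,T,m)$. The randomized version needs no table.

## 4 THEORETICAL ANALYSIS

We first bound the regret of RSL, and then prove the lower bounds. The following lemma treats a single interval.

**Lemma 3.** *Assume property (a) of Theorem 1. For every $I\in\mathcal I$, the sum $R_I=\sum_{t\in I}q_t\langle\theta_t^I,x_t^I\rangle$ satisfies*
$$R_I\le\frac1T\qquad\text{and}\qquad R_I+2\|\mathcal M_IG_I\|\le\frac1T+18L\sqrt{|I|}.$$

*Proof.* We drop the index $I$ from $\eta$, $\psi$, $\theta$ and $x$. Let $h_j$ be the vector after $j$ rounds of $I$, and let $W_j$ be given by the formula in Step 2, for $0\le j\le|I|$.

Let $t$ be the $(j+1)$-st round of $I$, and put $y=\eta^2\langle h_j,q_tx_t\rangle/\psi(h_j)$. Since $\|q_tx_t\|\le1$, we have $|y|\le\eta\le1/2$. Rounding does not increase the norm, so concavity of the square root gives
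$$\psi(h_{j+1})\le\psi(h_j+q_tx_t)\le\psi(h_j)+y+\eta^2/2.$$
Using $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we obtain
$$W_{j+1}\le W_je^{y-\eta^2}\le W_j(1+y)=W_j-q_t\langle\theta_t,x_t\rangle.$$
Let $\rho=\|h_{|I|}\|$. Telescoping yields
$$R_I\le W_0-W_{|I|}\le\frac1T-\frac1Te^{\eta\rho-2}, \tag{7}$$
which proves the first claim.

Each rounding error has norm at most $1/T$. Hence $\|h_{|I|}-\frac12\mathcal M_IG_I\|\le1$, and so $2\|\mathcal M_IG_I\|\le4\rho+4$. Maximizing over $\rho$ gives
$$4\rho-\frac1Te^{\eta\rho-2}\le8\sqrt{|I|}\,\ln\big(8eT\sqrt{|I|}\big)\le16L\sqrt{|I|}.$$
Together with (7) and $4\le2L\sqrt{|I|}$, this proves the second claim. □

**Theorem 2.** *RSL uses $O(mdL^5)$ bits of state. With probability at least $1-1/(2T)$, simultaneously for all streams and all $\|\Theta_*\|_F\le1$,*
$$\operatorname{Regret}_T(\Theta_*)\le\min_{0\le k\le d}\Big\{20L\sqrt{T(1+k/m)}+5L^2\big(\Gamma_m(\Delta^{(k)}(A))+3\big)\Big\}.$$
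*The deterministic version always satisfies this bound.*

*Proof.* Fix $k$ and take $\mathcal P$ from Theorem 1. We have $\sum_tq_tz_t=\sum_{I\in\mathcal I}R_I$. Insert Theorem 1(b) into (2). Apply the second bound of Lemma 3 to the intervals in $\mathcal P$, and the first bound to all others. The regret is then at most
$$2+\sum_{I\in\mathcal P}19L\sqrt{|I|}+5L^2\big(\Gamma_m(\Delta^{(k)}(A))+3\big).$$
Finally, $\sum_{I\in\mathcal P}\sqrt{|I|}\le\sqrt{T|\mathcal P|}\le\sqrt{T(1+k/m)}$ and $2\le L$. □

Theorem 1(b) also applies to the vectors $\sqrt{|q_t|}\,a_t$ with weights $\operatorname{sign}(q_t)$. Thus the rows of $A$ in Theorem 2 may be weighted by $\sqrt{|q_t|}$, as they are in (3).

We turn to lower bounds, which use two classical facts.

- For independent uniform signs, $\mathbb E|b_1+\dots+b_N|\ge\sqrt{N/2}$ [21].
- If $B$ contains at least half of $\{\pm1\}^n$, then a uniform point of the cube has Hamming distance at least $y$ from $B$ with probability at most $2e^{-y^2/n}$ [22, Proposition 2.1.1].

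The construction hides a rectangular sign matrix that has many more entries than the learner has bits. The scales of its two sides control the spectrum of the stream, and repeating inputs controls the rank.

**Lemma 4.** *Consider an $S$-bit learner with $S\le md/2500$. Let $(\ell,n)$ be admissible, and put $\ell'=\lceil\ell/2\rceil$ and $n'=\lfloor n/2\rfloor$. Let $Q\subset\mathbb R^d$ be the set of vectors with entries $\pm1$ in coordinates $\ell'+1,\dots,\ell'+n'$ and zero elsewhere. Let $\alpha,\beta\ge0$ with $\alpha^2+\beta^2\le1$, and let $K,N\ge1$ be integers with $KN\le T$.*

*Then there are an adversary using hinge losses and a fixed comparator $\Theta_*$, with $\|\Theta_*\|_F=1$ and rank at most $2\ell'$, such that*
$$\mathbb E\operatorname{Regret}_T(\Theta_*)\ge\frac{\alpha\beta K}{4}\sqrt{\frac N\ell}.$$
*The adversary uses at most $K$ distinct nonzero inputs, each of the form*
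$$a(i,w)=\alpha e_i+\beta w/\sqrt{n'},\qquad 1\le i\le\ell',\ w\in Q.$$

*Proof.* We have $\ell'+n'\le n\le d$. Since $n^2\ge\ell n\ge2500S$, we also have $n'\ge25$ and $\ell'n'\ge\ell n/6\ge64S$.

*Comparators.* For $v=(v_1,\dots,v_{\ell'})\in Q^{\ell'}$, define
$$\Theta_v=\frac1{\sqrt{2\ell'n'}}\sum_{i=1}^{\ell'}\big(e_iv_i^\top+v_ie_i^\top\big),\qquad\gamma=\frac{\alpha\beta}{\sqrt{2\ell'}}.$$
Then $\|\Theta_v\|_F=1$, the rank is at most $2\ell'$, and
$$a(i,w)^\top\Theta_v\,a(i,w)=2\gamma\langle v_i,w\rangle/n'. \tag{8}$$
Let $\bar z_t$ be $z_t$ clipped to $[-1,1]$. The learner's loss is at least $1-b_t\bar z_t$, and the comparator's prediction lies in $[-1,1]$. So the regret in round $t$ is at least
$$b_t\,a_t^\top\Theta_va_t-b_t\bar z_t. \tag{9}$$

*Labels.* Divide the first $KN$ rounds into $K$ phases of length $N$. Fix a phase, a state at its start, and an input $a(i,w)$ to be repeated throughout the phase. With independent uniform labels, $\mathbb E[b_t\bar z_t]=0$, because each prediction precedes its label. By the first fact, there is therefore a fixed label string for the phase with
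$$\gamma\Big|\sum_tb_t\Big|-\mathbb E\sum_tb_t\bar z_t\ge\gamma\sqrt{N/2}, \tag{10}$$
where the expectation is over the learner's coins.

Choose one such string, and let $\chi(i,w)\in\{\pm1\}$ be the sign of $\sum_tb_t$, with zero counted as positive. These choices depend on the phase and the state, but not on $v$. Call $(i,w)$ a *witness* if
$$\chi(i,w)\langle v_i,w\rangle\ge n'/2.$$
By (8), (9) and (10), playing a witness with its label string gives expected regret at least $\gamma\sqrt{N/2}$ in the phase.

*One comparator for all states.* Draw $v$ uniformly from $Q^{\ell'}$, keeping the phase and the state fixed. The map $w\mapsto\chi(i,w)w$ is at most two-to-one, so its image $B_i$ contains at least half of $Q$. If $v_i$ is within Hamming distance $n'/4$ of $B_i$, then a witness with index $i$ exists. By the second fact, this fails with probability at most $2e^{-n'/16}\le e^{-n'/32}$.

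The $v_i$ are independent, so the state has no witness with probability at most $e^{-\ell'n'/32}\le e^{-2S}$. Hence, with probability at least $1-2^Se^{-2S}\ge1/2$, every state at the start of this phase has a witness. By averaging over the phases, some fixed $v$ has this property in at least $K/2$ of them. Take $\Theta_*=\Theta_v$.

*The adversary.* In each of these phases, it reads the state and plays a witness with its label string. In every other round it plays $a_t=0$, with a label for which $\mathbb E[b_t\bar z_t]\le0$ given the state. By (9), such rounds contribute nonnegative expected regret. The total is at least $\frac K2\gamma\sqrt{N/2}$, and the claim follows from $\ell'\le\ell$. □

**Theorem 3.** *Consider any $S$-bit learner with $S\le md/2500$. Each of the following expected regrets can be forced by a white-box adversary, using hinge losses and a fixed comparator with $\|\Theta_*\|_F\le1$.*

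*(a) For every profile $\Delta$: regret at least $\Gamma_m(\Delta)/8$, on a stream that obeys $\Delta$.*

*(b) For every $1\le k\le T$: regret at least $\frac1{12}\sqrt{T\max(1,k/m)}$, on a stream of rank at most $k$.*

*Proof.* For (a), let $(\ell,n)$ attain the maximum in (1). Apply Lemma 4 with
$$K=T,\qquad N=1,\qquad\alpha^2=\frac{\Delta_{\ell-1}}{2T},\qquad\beta^2=\frac{\Delta_{n-1}}{2T}.$$
This gives the stated regret. The stream obeys $\Delta$ in each of the three ranges of $j$:

- If $j<\ell$, then $\Delta_j(A)\le T(\alpha^2+\beta^2)\le\Delta_{\ell-1}\le\Delta_j$.
- If $\ell\le j<n$, projecting onto the span of $e_1,\dots,e_{\ell'}$ gives $\Delta_j(A)\le T\beta^2\le\Delta_{n-1}\le\Delta_j$.
- If $j\ge n$, then $\Delta_j(A)=0$, because all inputs are supported on the first $n$ coordinates.

For (b), apply Lemma 4 with $(\ell,n)=(m,d)$, $\alpha=\beta=1/\sqrt2$, $K=k$ and $N=\lfloor T/k\rfloor\ge T/(2k)$. The stream has rank at most $k$, and the regret is at least $\sqrt{Tk/m}/(8\sqrt2)$.

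When $k<m$, we instead repeat the input $e_1$ in all rounds. Choose the labels as in (10) with $\gamma=1$ and $N=T$, and take $\Theta_*=\pm e_1e_1^\top$ according to the sign of their sum. The regret is at least $\sqrt{T/2}$. □

Combining the upper and lower bounds gives our main result.

**Theorem 4.** *In the model of Section 2, let $1\le k\le\min(d,T)$ and $0\le\tau\le T$, and let $F_m$ be as in Table 1.*

*(a) On streams with $\|A-A_{[k]}\|_F^2\le\tau$, RSL with $O(mdL^5)$ bits has regret $O(L^2F_m(k,\tau))$. Every learner with at most $md/2500$ bits can be forced to have expected regret $\Omega(F_m(k,\tau))$ on such streams.*

*(b) On streams that obey a given profile $\Delta$, RSL has regret $O\big(L^2(\Gamma_m(\Delta)+\sqrt{Td/m})\big)$. Every learner with at most $md/2500$ bits can be forced to have expected regret at least $\Gamma_m(\Delta)/8$ on such streams.*

*The upper bounds hold with probability at least $1-1/(2T)$, and always for the deterministic version.*

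*Proof.* Part (b) is Theorem 2 with $k=d$, together with Theorem 3(a).

For (a), let $\Delta_j=T$ for $j<k$ and $\Delta_j=\tau$ for $j\ge k$. A stream obeys this profile exactly when $\Delta_k(A)\le\tau$, and then $\Delta^{(k)}(A)\le\Delta$ entrywise. Streams of rank at most $k$ obey it as well. By Theorems 2 and 3, it suffices to show that $\sqrt{T(1+k/m)}+\Gamma_m(\Delta)$ has the order of $F_m(k,\tau)$.

If $k<m$, every admissible pair has $n\ge\ell>k$. Hence $\Gamma_m(\Delta)=\tau/\sqrt m$, attained at $(m,d)$.

If $m\le k<\sqrt{md}$, every admissible pair has $n>k$. Hence $\Gamma_m(\Delta)=\sqrt{T\tau/m}$, again attained at $(m,d)$.

If $k\ge\sqrt{md}$, the best pair with $n\le k$ is $(\lceil md/k\rceil,k)$. Its value is within a factor $\sqrt2$ of $T\sqrt{k/(md)}$. When $k<d$, the best pair with $n>k$ has value $\sqrt{T\tau/m}$. When $k=d$ there is no such pair, but then $\sqrt{T\tau/m}\le T\sqrt{k/(md)}$. □

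In the first regime, the hard comparator has rank at most $2m$, so $\|\Theta_*\|_*\le\sqrt{2m}$. The forced regret is therefore at least $\|\Theta_*\|_*\,\tau/(12m)$. This has the same form as (3) for $k\le m/2$: a nuclear norm times a tail, divided by the sketch size.

## 5 EXAMPLES

This section shows that the gap between RSL and SFTRL comes from the algorithms themselves, and cannot be closed by a better analysis of SFTRL.

### 5.1 Learners with Low-Rank Parameters

We use the kernel argument known from deterministic online PCA [24], allowing bias and linear terms.

**Lemma 5.** *Suppose a learner predicts $\hat a_t^\top\Theta_t\hat a_t$, where $\hat a_t=[a_t^\top,1]^\top$ and the symmetric matrix $\Theta_t$ is determined by the past stream and has rank less than $r\le d/2$. Whatever its memory, for every profile $\Delta$ there is a stream obeying $\Delta$ on which its hinge regret is at least $\Delta_{2r-1}/\sqrt{2r}$.*

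*Proof.* Let $E_{+1}$ and $E_{-1}$ be orthogonal $r$-dimensional subspaces, with projectors $\Pi_{+1}$ and $\Pi_{-1}$. Take $\Theta_*=(\Pi_{+1}-\Pi_{-1})/\sqrt{2r}$.

Let $c_t$ be the last diagonal entry of $\Theta_t$, and choose $b_t$ with $b_tc_t\le0$. By the rank bound, some $a_t\in E_{b_t}$ with $\|a_t\|^2=\Delta_{2r-1}/T$ has $[a_t^\top,0]^\top$ in the kernel of $\Theta_t$. The learner predicts $c_t$ and loses at least $1$, while the comparator loses $1-\|a_t\|^2/\sqrt{2r}$. The stream has rank at most $2r$ and $\|A\|_F^2=\Delta_{2r-1}$, so it obeys $\Delta$. □

The iterates of SFTRL (Algorithm 4 of [15]) have rank less than $2m$. For $4m\le d$ and any step size, its worst-case regret under a profile $\Delta$ is thus at least
$$\Delta_{4m-1}/(2\sqrt m). \tag{11}$$

### 5.2 Exactly Low-Rank Data

By (11), SFTRL can be forced to have regret $T/(2\sqrt m)$ on data of rank $4m$. With $\tilde O(d)$ memory, it therefore has linear regret already at polylogarithmic rank.

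RSL with $m=1$ also uses $\tilde O(d)$ bits, and has regret $\tilde O(\sqrt{Tk})$ at every rank $k<\sqrt d$. By Theorem 4, both this rate and this range of ranks are optimal up to polylogarithmic factors.

### 5.3 Power-Law Spectra

Let $\Delta_j=T(j+1)^{-\nu}$ for a constant $\nu>0$, and let $4m\le d$. An admissible pair has value $T(\ell n)^{-\nu/2}\ell^{-1/2}$, which is largest at $(m,d)$. For $T\ge d(md)^\nu$, this value is at least $\sqrt{Td/m}$, so the bounds of Theorem 4(b) match. Table 2 compares them with (11). The improvement is a factor $(d/m)^{\nu/2}$, up to polylogarithmic factors.

**Table 2: Worst-case regret per round under the profile $\Delta_j=T(j+1)^{-\nu}$, for $T\ge d(md)^\nu$**

| Learner | Regret$/T$ |
|---|---|
| SFTRL with sketch size $m$ | $\Omega\big(m^{-\nu}\,m^{-1/2}\big)$ |
| RSL with $\tilde O(md)$ bits | $\tilde O\big((md)^{-\nu/2}\,m^{-1/2}\big)$ |
| Any learner with $md/2500$ bits | $\Omega\big((md)^{-\nu/2}\,m^{-1/2}\big)$ |

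## 6 RELATED WORK

Earlier work on online learning in small space falls into two groups. The first designs compact learners. SFTRL [15] is the closest to this paper. Sketched Newton and AdaGrad methods [9, 14] compress a preconditioner, and their guarantees likewise depend on the tail beyond a rank smaller than the sketch size. Buzaglo et al. [3] obtain nearly optimal regret for online PCA in linear memory, against an oblivious adversary. These results do not give sublinear white-box regret for FM on data whose span is too large to store.

The second group proves memory lower bounds. Such bounds are known for covariance sketching [11], streaming linear prediction [7], and learning sparse quadratic classifiers from few samples [2]. Memory–regret trade-offs are known for prediction with experts [17, 18, 25], where Peng and Zhang [18] also count memory states to obtain a white-box lower bound. These works do not describe how regret depends on the spectrum of the features.

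Several ingredients of RSL have precedents beyond those cited in Section 3. Running learners on dyadic intervals is standard in strongly adaptive learning [8]. Gribelyuk et al. [12] start new sketches during a stream to resist adaptive inputs, with randomness hidden from the adversary. Feng and Woodruff [10] recover rank-$k$ matrices against time-bounded white-box adversaries in $\tilde O(kd)$ bits. Property (4) is a metric analogue of a subspace design [13], a family of subspaces of which any low-dimensional subspace meets only a few. Here it turns the rank of the data into a budget of $k/m$ restarts, and Theorem 3(b) shows that the resulting cost $\sqrt{Tk/m}$ is necessary.

## 7 CONCLUSION

We have determined the minimax white-box regret of memory-bounded online FM on approximately low-rank data, for Lipschitz convex losses and Frobenius-bounded comparators, up to polylogarithmic factors in regret and memory. A term linear in the tail, as in SFTRL, is necessary below the sketch size. Sublinear regret nevertheless remains possible up to rank about $\sqrt{md}$, and no further.

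For general profiles, our bounds leave an additive gap of $\tilde O(\sqrt{Td/m})$. The lower bounds do not cover learners with hidden randomness. It also remains open whether the optimal rates can be reached in the $O(md)$ time per round of SFTRL.
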